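# A Short Proof of the Frank–Jordán Theorem on Covering Pairs of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the min–max theorem of Frank and Jordán on covering a non-negative, integer-valued, crossing bi-supermodular function by directed edges. The proof is an induction with two cases. If a member of an optimal independent family crosses a pair of positive value, then all pairs crossing that member can be discarded. Otherwise the optimal families are antichains of a partially ordered set, and a greedily chosen chain supplies an edge of an optimal covering. No weighted family has to be uncrossed, and neither linear programming nor any other min–max theorem is used.

## 1. Introduction

Let $S$ and $T$ be finite sets, and suppose that for every pair of non-empty sets $X\subseteq S$, $Y\subseteq T$ we demand at least $p(X,Y)$ edges from $X$ to $Y$. How many edges are needed altogether? Pairs that have no edge in common must be served separately, so the sum of their demands is a lower bound. Frank and Jordán [5, Theorem 2.3] proved that the best such bound is attained when $p$ is non-negative, integer-valued and crossing bi-supermodular. From this they derived a formula for directed node-connectivity augmentation, as well as theorems of Győri, Mader and Edmonds.

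Their proof looks for an edge whose use lowers the bound. If no edge from $X$ to $Y$ does so, where $p(X,Y)>0$, they superimpose $|X||Y|$ optimal families and the pair $(X,Y)$. They uncross the resulting weighted family, using a quadratic potential to ensure termination. They then decompose it by the weighted polar Dilworth theorem, and an averaging argument gives a contradiction. This is the shortest earlier proof of the general theorem known to us.

Later work was mainly algorithmic. Fleiner [3] showed how to carry out the uncrossing in polynomial time, and Végh and Benczúr [9] gave a combinatorial primal–dual algorithm for general $p$. Closest to the present paper is the method of Frank and Végh [6] for crossing families, that is, for 0–1-valued $p$. They pass to a cross-free subfamily, cover it with the help of Dilworth's theorem [1], and then repair the covering by exchanging ends of edges. This approach goes back to Frank's proof [4] of Győri's theorem; Soto and Telha [8] use it for families of rectangles.

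Our purpose is to give a simpler proof of the theorem in its full generality. As in [6], we discard the pairs that cross a fixed pair $R$. The new point is to take $R$ from an optimal independent family. The optimum then does not change, the covering obtained by induction is tight on $R$, and one application of the supermodular inequality shows that the discarded pairs are already covered. When no such step is available, only an elementary fact about antichains is needed. The alternative "reduce along a tight constraint, or else use up an edge" is familiar from the proof of Hall's theorem by Halmos and Vaughan [7].

Section 2 contains the whole proof. Section 3 relates its ingredients to the earlier arguments.

We close this section with notation. Let $S$ and $T$ be non-empty finite sets, not necessarily disjoint, and let $A^*$ be the set of all directed edges $st$ with $s\in S$, $t\in T$. A *pair* is an ordered pair $Q=(X,Y)$ with $\emptyset\ne X\subseteq S$ and $\emptyset\ne Y\subseteq T$. The edge $st$ *covers* $Q$ if $s\in X$ and $t\in Y$. For $z:A^*\to\mathbf Z_+$, we write $z(Q)$ for the sum of $z$ over the edges covering $Q$, and $z(A^*)$ for its sum over all edges. The unit vector of an edge $e$ is denoted by $\chi_e$.

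Two pairs $Q=(X,Y)$ and $Q'=(X',Y')$ are *independent* if no edge covers both, that is, if $X\cap X'=\emptyset$ or $Y\cap Y'=\emptyset$. Otherwise they are *dependent*, and we can form the pairs

$$Q\wedge Q':=(X\cap X',\,Y\cup Y'),\qquad Q\vee Q':=(X\cup X',\,Y\cap Y').$$

Write $Q\le Q'$ if $X\subseteq X'$ and $Y\supseteq Y'$. Comparable pairs are dependent. Two pairs *cross* if they are dependent but not comparable. Interchanging the roles of $S$ and $T$ reverses the order and interchanges $\wedge$ with $\vee$.

A family of pairs is *independent* if any two of its members are. For a function $p$ on pairs and a family $\mathcal F$, let $p(\mathcal F):=\sum_{Q\in\mathcal F}p(Q)$.

## 2. The Main Result

A non-negative, integer-valued function $p$ on the set of pairs is *crossing bi-supermodular* if

$$p(Q)+p(Q')\le p(Q\wedge Q')+p(Q\vee Q') \tag{2.1}$$

whenever $Q,Q'$ are dependent and $p(Q),p(Q')>0$. For comparable pairs the two sides coincide, so only crossing pairs have to be checked. A *covering* of $p$ is a vector $z:A^*\to\mathbf Z_+$ with $z(Q)\ge p(Q)$ for every pair $Q$.

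**Claim 2.1.** *For dependent pairs $Q,Q'$ and any $z:A^*\to\mathbf Z_+$,*

$$z(Q)+z(Q')\ge z(Q\wedge Q')+z(Q\vee Q'). \tag{2.2}$$

*Proof.* An edge covering one of $Q\wedge Q'$, $Q\vee Q'$ covers at least one of $Q,Q'$. An edge covering both of the former covers both of the latter. ∎

The first lemma is the closure property behind the method of Frank and Végh [6].

**Lemma 2.2.** *If $Q$ and $Q'$ cross each other but neither crosses $R$, then neither $Q\wedge Q'$ nor $Q\vee Q'$ crosses $R$.*

*Proof.* If both $Q$ and $Q'$ are independent of $R$, then so are $Q\wedge Q'$ and $Q\vee Q'$, by (2.2) applied to the unit vectors of the edges covering $R$. Otherwise we may assume by symmetry that $Q\le R$. Then $Q\wedge Q'\le R$.

Since $Q\not\le Q'$, either $Q'\le R$ or $Q'$ is independent of $R$. In the first case $Q\vee Q'\le R$. In the second, write $Q=(X,Y)$, $Q'=(X',Y')$, $R=(A,B)$. As $X'$ meets $X\subseteq A$, we have $Y'\cap B=\emptyset$, so $Q\vee Q'=(X\cup X',Y\cap Y')$ is independent of $R$. ∎

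The second lemma follows at once from Dilworth's theorem (see Section 3). We prove it directly, starting from Dilworth's observation [2] that maximum antichains form a lattice.

**Lemma 2.3.** *In a non-empty finite partially ordered set with positive integer weights, some chain meets every antichain of maximum weight.*

*Proof.* Call these antichains *heavy*, and let $F,G$ be two of them. Each element of $F\cup G$ is minimal or maximal in $F\cup G$, and each element of $F\cap G$ is both. So the antichain of minimal elements and the antichain of maximal elements together weigh at least as much as $F$ and $G$ together. Hence both are heavy. By repetition, the minimal elements of any non-empty union of heavy antichains form a heavy antichain.

We choose $x_1<x_2<\cdots$ so that each $x_k$ is minimal in $U_k$, the union of the heavy antichains that avoid $x_1,\dots,x_{k-1}$. Start with any minimal element $x_1$ of $U_1$. If $U_{k+1}$ is empty, the chain $x_1,\dots,x_k$ is as required. Otherwise the minimal elements of $U_{k+1}$ form a heavy antichain not containing $x_k$. It cannot be enlarged by $x_k$, so it has a member $x_{k+1}$ comparable with $x_k$. Since $x_k$ is minimal in $U_k\supseteq U_{k+1}$, we have $x_k<x_{k+1}$. By finiteness the process stops. ∎

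**Theorem 2.4** (Frank and Jordán [5]). *For a non-negative, integer-valued, crossing bi-supermodular function $p$, the minimum of $z(A^*)$ over the (integer-valued) coverings $z$ of $p$ equals*

$$\nu_p:=\max\{p(\mathcal F):\mathcal F\text{ is an independent family}\}.$$

*Proof.* Every covering $z$ and every independent family $\mathcal F$ satisfy

$$p(\mathcal F)\le\sum_{Q\in\mathcal F}z(Q)\le z(A^*). \tag{2.3}$$

It remains to find a covering with $z(A^*)\le\nu_p$. We use induction on $\sum_Q p(Q)$. For $p=0$ take $z=0$, so assume $p\neq0$. Call an independent family $\mathcal F$ *optimal* if $p(\mathcal F)=\nu_p$ and $p$ is positive on each of its members. Call a pair *essential* if it belongs to an optimal family.

*Case 1. Some essential pair $R$ crosses a pair of positive value.*

Let $p'$ be zero on the pairs crossing $R$ and equal to $p$ elsewhere. If $Q,Q'$ cross and $p'(Q),p'(Q')>0$, then by Lemma 2.2 the functions $p'$ and $p$ agree on all four pairs in (2.1). So $p'$ is crossing bi-supermodular. Since $p'\le p$ and $p'\ne p$, induction gives a covering $z$ of $p'$ with $z(A^*)\le\nu_{p'}\le\nu_p$.

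Let $\mathcal F$ be an optimal family containing $R$. None of its members crosses $R$, so $p'(\mathcal F)=\nu_p$. Hence (2.3), applied to $p'$, holds with equality throughout. In particular, $z(R)=p(R)$.

Now let $Q$ be any pair crossing $R$ with $p(Q)>0$. The pairs $Q\wedge R$ and $Q\vee R$ are comparable with $R$, so $p'$ agrees with $p$ on them. By (2.2) and (2.1),

$$z(Q)\ \ge\ z(Q\wedge R)+z(Q\vee R)-z(R)\ \ge\ p(Q\wedge R)+p(Q\vee R)-p(R)\ \ge\ p(Q).$$

Thus $z$ is a covering of $p$.

*Case 2. No essential pair crosses a pair of positive value.*

Now any two essential pairs are independent or comparable. So in the partially ordered set of essential pairs, weighted by $p$, the antichains of maximum weight are exactly the optimal families. By Lemma 2.3, some chain $(X_1,Y_1)<\dots<(X_k,Y_k)$ meets all of them. An edge $e=st$ with $s\in X_1$ and $t\in Y_k$ covers the whole chain, and hence a member of every optimal family.

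Put $p'(Q):=\max\{p(Q)-\chi_e(Q),0\}$. Then $p'$ is crossing bi-supermodular: for dependent $Q,Q'$ with $p'(Q),p'(Q')>0$, subtract (2.2) for $\chi_e$ from (2.1), and note that taking positive parts can only increase the right-hand side.

Moreover, $\nu_{p'}\le\nu_p-1$. Indeed, an independent family of pairs of positive $p$-value either has $p$-value at most $\nu_p-1$, or is optimal and loses one unit on passing to $p'$. Since $p'\le p$ and $p'\ne p$, induction gives a covering $z'$ of $p'$ with $z'(A^*)\le\nu_p-1$. Then $z'+\chi_e$ is the required covering of $p$. ∎

## 3. Relation to Earlier Proofs

Claim 2.1 and the reduction of $p$ along an edge, used in Case 2, are taken from [5]. The remainder of the original argument is not needed: the superposition of optimal families, the uncrossing lemma with its potential function, the weighted polar Dilworth theorem and the averaging step. These are replaced by the displayed inequality of Case 1, together with Lemmas 2.2 and 2.3.

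A reader who accepts Dilworth's theorem [1] may skip the proof of Lemma 2.3. That theorem states that a finite partially ordered set whose largest antichain has $m$ elements can be partitioned into $m$ chains. Each of these chains meets every antichain of size $m$. Lemma 2.3 follows by replacing an element of weight $w$ with $w$ pairwise incomparable copies. Thus Claim 2.1, Lemma 2.2 and the induction above reduce the Frank–Jordán theorem to Dilworth's theorem.

In the 0–1-valued setting of [6], the pair $R$ need not be essential, at the price of repairing the covering afterwards. For general $p$, an arbitrary $R$ of positive value will not do. Let $S=\{1,2\}$ and $T=\{a,b\}$, and put

$$p(\{1\},\{a\})=3,\qquad p(\{1\},T)=p(S,\{a\})=2,\qquad p(S,T)=1,$$

with $p=0$ elsewhere. Among these four pairs only $(\{1\},\{a\})$ and $(S,T)$ cross, and (2.1) holds for them with equality. The edge $1a$ covers all four, so $\nu_p=3$. Discarding the pairs that cross $R=(S,T)$ lowers the optimum to $2$. Choosing $R$ essential prevents this loss and also makes any repair unnecessary.

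We make no claim about running time, since the proof does not say how to recognize essential pairs. For algorithms, see [3, 5, 6, 9].
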